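\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\pr}{\mathbb P}
\newcommand{\ep}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\kk}{\mathbf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\can}{\mathcal P_\ell}
\newcommand{\typ}{\mathcal T}
\newcommand{\dic}{\mathcal D}

\begin{document}

\title{The von Neumann entropy and Lempel--Ziv word count for canonical ideal gases: condensation and a three-term expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lempel--Ziv parsing of the occupation numbers of one eigenvector, drawn from the canonical ensemble of an ideal Bose or Fermi gas whose $\ell$ modes have bounded, slowly varying energies. Johnson and Suhov found the leading term of the number $C$ of words in the absence of condensation. We show that it persists under condensation. Under a quantitative form of slow variation, and given a regular density of states approached at a logarithmic rate, we prove that
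$S_\ell/C=\log\ell-\frac32\log\log\ell+\kappa+o(1)$
almost surely and in mean. Here $S_\ell$ is the von Neumann entropy and $\kappa$ is explicit. The conditions hold for the periodic lattice Laplacian in every dimension, including the condensed phase.
\end{abstract}

\section{Introduction}

This paper sharpens the main theorem of Johnson and Suhov \cite{JS2}, which followed their work \cite{JS1} on grand canonical ensembles. They showed that the Lempel--Ziv algorithm \cite{ZL} recovers the entropy rate of a canonical ideal lattice gas from a single eigenvector. They worked in dimension one, required the particle density to converge at rate $o(\ell^{-1/2})$, and left Bose--Einstein condensation aside. We remove these restrictions. Our main purpose, however, is to find the next two terms in the number of parsed words.

Consider $\ell$ modes with energies $\omega_1,\dots,\omega_\ell$, which may depend on $\ell$. Fix an inverse temperature $\beta>0$ and particle numbers $n=n_\ell$. The eigenvectors of the canonical density matrix are indexed by strings $\kk=(k_1,\dots,k_\ell)$, with letters in $\Z_+$ for bosons and in $\{0,1\}$ for fermions. Its eigenvalues form the probability distribution
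\[
\can(\kk)\ \propto\ \exp\Big(-\beta\sum_j\omega_jk_j\Big)\,\one\Big\{\sum_jk_j=n\Big\}.
\]
The von Neumann entropy $S_\ell$ is the Shannon entropy of $\can$. The Lempel--Ziv parsing cuts $\kk$ from left to right into words, each being the shortest string which is not an earlier word. Let $C$ be the number of complete words. Logarithms are natural, $\ell\to\infty$ along any sequence, and we write $L=\log\ell$.

A single mode of the grand canonical ensemble has the law
\[
p_\theta(k)=e^{-\theta k-\psi(\theta)},\qquad \psi(\theta)=\mp\log(1\mp e^{-\theta}),
\]
with upper signs and $\theta>0$ for bosons, and lower signs and $\theta$ real for fermions. Its mean, variance and entropy are
\[
a(\theta)=\frac1{e^\theta\mp1},\qquad v=a(1\pm a),\qquad g=\theta a+\psi .
\]
Put $\nu_\ell=\ell^{-1}\sum_j\delta_{\omega_j}$ and $V_\ell=\sum_{j<\ell}|\omega_{j+1}-\omega_j|$.

\begin{assumption}\label{A1}
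The energies are uniformly bounded, $\nu_\ell$ converges weakly to a measure $\nu$, and $V_\ell=o(\ell)$. Further, $n_\ell/\ell\to\bar n$, where $0<\bar n<\infty$ for bosons and $0<\bar n<1$ for fermions. For bosons, $\min_j\omega_j\to0$.
\end{assumption}

The chemical potential $\mu$ is defined by $\int a(\beta(x-\mu))\,\nu(dx)=\bar n$, with one exception. For bosons with $\bar n\ge\bar n_c:=\int a(\beta x)\,\nu(dx)$, where $a(0)=\infty$, we set $\mu=0$. This is the critical or condensed case. Let $\sigma$ be the image of $\nu$ under $x\mapsto\beta(x-\mu)$, and let $h=\int g\,d\sigma$.

In finite volume, choose $\mu_\ell$ so that the numbers $\theta_j=\beta(\omega_j-\mu_\ell)$ satisfy $\sum_ja(\theta_j)=n$, with all $\theta_j>0$ for bosons. Divide the line into the \emph{bins} $I_i=[i/\sqrt L,(i+1)/\sqrt L)$, $i\in\Z$, and set
\[
G=\sum_jg(\theta_j),\qquad \rho_\ell=\frac1G\sum_jg(\theta_j)\delta_{\theta_j},\qquad H_\ell=-\sum_i\rho_\ell(I_i)\log\rho_\ell(I_i).
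\]

\begin{assumption}\label{A2}
$V_\ell=O(\ell/L^8)$.
\end{assumption}

\begin{assumption}\label{A3}
The measure $\sigma$ has a density $D$, continuous outside a closed Lebesgue-null set, with $\int D^{1+2\epsilon_0}<\infty$ for some $\epsilon_0>0$. Moreover $|\nu_\ell(I)-\nu(I)|=O(1/L)$ uniformly over intervals $I$.
\end{assumption}

Writing $\gamma$ for Euler's constant, define
\begin{align}
\kappa_0(\theta)&=\gamma-1+\frac{g^2+\theta^2v}{2g}+\sum_{j\ge1}\frac{\sum_kp_\theta(k)^{j+1}\log p_\theta(k)}{1-\sum_kp_\theta(k)^{j+1}},\label{k0}\\
\kappa&=\frac1h\int gD\,\Big(\kappa_0+\log D+\frac12\log\frac{2\pi e\,g^3}{v}\Big)\,d\theta .\label{kappa}
\end{align}
Our result is as follows.

\begin{theorem}\label{main}
For bosons or fermions:
\begin{enumerate}
\item[(a)] Under Assumption \ref{A1}, $S_\ell/\ell\to h$ and $\dfrac{\log\ell}{\ell}\,C=h+o(1)$.
\item[(b)] Under Assumptions \ref{A1} and \ref{A2},
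\[
\frac{S_\ell}{C}=\log\ell-\log\log\ell-H_\ell+O(1).
\]
\item[(c)] Under Assumptions \ref{A1}--\ref{A3}, the integral \eqref{kappa} converges absolutely and
\[
\frac{S_\ell}{C}=\log\ell-\frac32\log\log\ell+\kappa+o(1).
\]
\end{enumerate}
In absolute value, each $o(1)$ term exceeds a given $\epsilon>0$, and the $O(1)$ term exceeds a suitable constant, with $\can$-probability smaller than every power of $1/\ell$. Hence the statements hold almost surely, under any coupling of the ensembles, and in the mean of every order.
\end{theorem}

Taking $\omega_j$ to be the values of a continuous function on the grid of mesh $1/\ell$, less its minimum, we see that (a) contains Theorem 1.3 of \cite{JS2}. Parts (b) and (c) involve $S_\ell$ rather than $h\ell$ because no rate is imposed on the convergence of $n_\ell/\ell$.

\begin{example}
Let $\ell=N^d$. List the momenta $y\in\{0,1/N,\dots,1-1/N\}^d$ lexicographically, with energies $\omega(y)=d^{-1}\sum_i(1-\cos2\pi y_i)$. Consecutive momenta are $O(1/N)$ apart on the torus, so $V_\ell=O(\ell/N)$. The measure $\nu$ is a convolution of $d$ arcsine laws. By Young's inequality, the power $3/2$ of its density is integrable. The density is continuous off a finite set, as one sees by splitting each factor into a continuous part and a part supported near its endpoints. Since $\omega$ is Lipschitz, H\"older's inequality gives $|\nu_\ell(I)-\nu(I)|=O(N^{-1/3})$. Thus (c) applies for every $d$, every $\beta$ and every $\bar n$ allowed by Assumption \ref{A1}. For bosons with $d\ge3$ this includes the condensed phase.
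\end{example}

The precise results on $C$ known to us concern stationary sources. For IID letters, Jacquet and Szpankowski \cite{JaS} proved a central limit theorem. Louchard and Szpankowski \cite{LS} determined the mean redundancy per letter, which has order $1/\log\ell$, rather than the conjectured $\log\log\ell/\log\ell$. The function $\kappa_0$ is the digital search tree constant from that theory. Sources with memory are treated in \cite{Sav,JaS2}, and the first-order rate for non-stationary sources is studied in \cite{VKV}.

By contrast, (a) and (c) give
\[
C\log C-S_\ell=C\big(\tfrac12\log\log\ell+\log h-\kappa+o(1)\big).
\]
So for these Gibbs ensembles the redundancy per mode does have order $\log\log\ell/\log\ell$. Part (b) identifies the cause as the entropy of the spectrum at resolution $1/\sqrt L$, and also covers flat bands and singular spectra. Notice that $\kappa$ does not depend on the order in which the modes are listed, provided Assumption \ref{A2} holds.

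The proof runs as follows. The entropy $S_\ell$ is close to the total information in the $C$ words, so $S_\ell/C$ is essentially the mean information per word. A word has length of order $L$, and so reveals the local value of $\theta$ to accuracy $1/\sqrt L$. It therefore competes with only about $C/\sqrt L$ other words. Section \ref{sec2} removes the conditioning and proves (a). Section \ref{sec3} makes the preceding picture precise and proves (b). For (c) we split the information in a word into two terms, whose limiting distributions are found in Sections \ref{sec4} and \ref{sec5}.

\section{The typical set and the leading term}\label{sec2}

Assumption \ref{A1} is in force from now on, and $\ell$ is large. We use $K$ and $c$ for positive constants, independent of $\ell$, which may change from line to line. For a word $w$, write $|w|$ for its length, $\Sigma(w)$ for the sum of its letters, and $P_\theta(w)$ for the product of $p_\theta$ over its letters.

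First, $\mu_\ell\to\mu$. Indeed, $\ell^{-1}\sum_ja(\beta(\omega_j-\mu'))$ increases with $\mu'$, and converges to the strictly increasing function $\int a(\beta(x-\mu'))\nu(dx)$ for every $\mu'$ (every $\mu'<0$ for bosons). In the bosonic case $\mu=0$, the upper bound comes from $\mu_\ell<\min_j\omega_j$. Hence the empirical law of the $\theta_j$ tends to $\sigma$.

Fix $\Theta$ with $|\theta_j|\le\Theta-1$ for all $j$ and $\ell$. Let $J=(0,\Theta]$ for bosons and $J=[-\Theta,\Theta]$ for fermions. We have $\psi'=-a$ and $a'=-v$. There is $q<1$ such that, for $\theta\in J$,
\begin{equation}\label{basic}
\begin{gathered}
p_\theta(k)\le q,\qquad c\le v\le(1+a)^2,\\
c\le g\le1+\log(1+a),\qquad |\theta|(1+a)\le K .
\end{gathered}
\end{equation}
If $X$ has law $p_\theta$, then
\begin{equation}\label{mgf}
\ep\exp\big(t(X-a)/(1+a)\big)\le e^{2t^2}\qquad(|t|\le1/2).
\end{equation}
This follows from Taylor's formula for $\psi$. For bosons one uses $1/(1+a)\le\theta$ and $1+a(\theta/2)\le2(1+a(\theta))$.

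By \eqref{basic},
\begin{equation}\label{eg}
\sum_je^{g(\theta_j)}\le e(\ell+n)=O(\ell).
\end{equation}
This bound gives uniform integrability even when there is a condensate. Consequently $\int e^g\,d\sigma<\infty$, $G/\ell\to h\in(0,\infty)$, and $\rho_\ell$ converges weakly to $\rho:=g\sigma/h$.

Put $\iota_j=-\log p_{\theta_j}(k_j)=g(\theta_j)+\theta_j(k_j-a(\theta_j))$. The \emph{typical set} $\typ$ consists of the strings with $\sum_j k_j=n$ such that:
\begin{enumerate}
\item[(T1)] $\big|\sum_{j:\theta_j\in I}(\iota_j-g(\theta_j))\big|\le\ell^{2/3}$ for every interval $I$;
\item[(T2)] $\iota_j\le L^2$ for every $j$;
\item[(T3)] no block of length $\lfloor L^2\rfloor-1$ occurs at two different positions.
\end{enumerate}
By (T3), every parsed word of a typical string, including the incomplete final piece, has length at most $L^2$.

\begin{lemma}\label{typical}
We have $\can(\kk)\le e(n+1)\prod_jp_{\theta_j}(k_j)$. Moreover $\can(\typ^c)\le e^{-cL^2}$ and $S_\ell=G+O(\ell^{2/3})$.
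\end{lemma}

\begin{proof}
Let $u$ be the law of $\sum_jk_j$ under the product measure. It has mean $n$, and it is log-concave, since convolution preserves log-concavity on $\Z_+$ (Hoggar \cite{Hog}). Apply Jensen's inequality to the linear interpolation of $\log u$. As the geometric law has the largest entropy for a given mean,
\[
\log u(n)\ge\sum_su(s)\log u(s)\ge-1-\log(1+n).
\]
This is the first claim.

It now suffices to bound the failure of (T1)--(T3) under the product measure. There are at most $(\ell+1)^2$ index sets in (T1). By \eqref{basic}, \eqref{mgf} and Chernoff's bound, each fails with probability at most $2e^{-c\ell^{1/3}}$. Since $g(\theta_j)=O(L)$, condition (T2) fails with probability at most $K\ell e^{-cL^2}$. Revealing the letters from left to right shows that (T3) fails with probability at most $\ell^2q^{L^2-2}$, overlapping occurrences included.

Finally, $S_\ell$ is the $\can$-mean of $\sum_j\iota_j+\log u(n)$. The sum $\sum_j\iota_j$ is $O(\ell)$ whenever $\sum_j k_j=n$, and is $G+O(\ell^{2/3})$ on $\typ$.
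\end{proof}

Let $W_1,\dots,W_C$ be the complete words. They are distinct, so for any probability $\lambda$ on non-empty words the arithmetic--geometric mean inequality gives
\begin{equation}\label{ziv}
C\log C\le-\sum_{r\le C}\log\lambda(W_r).
\end{equation}
This is the idea behind Ziv's inequality \cite{CT}. The choice $\lambda(w)=4^{-|w|}2^{-\Sigma(w)}$, on words over $\Z_+$, shows that
\begin{equation}\label{apriori}
C\le K\ell/L\qquad\text{whenever }\textstyle\sum_jk_j=n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Lemma \ref{typical} gives $S_\ell/\ell\to h$. Fix $\delta\in(0,1/4)$ and let $J_\delta=J\cap\delta\Z$. Choose $\theta'_j\in J_\delta\cap[\theta_j,\theta_j+3\delta]$ successively: keep the previous value when possible, and otherwise take a value in $[\theta_j+\delta,\theta_j+2\delta]$. There are at most $\beta V_\ell/\delta=o(\ell)$ changes of value.

Let $\lambda$ be the law of the following random word. Draw a parameter uniformly from $J_\delta$ and emit letters with that parameter. After each letter, stop with probability $\delta$, redraw the parameter with probability $\delta$, and otherwise keep it. If $W_r$ contains $s$ changes of $\theta'_j$, then
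\[
\lambda(W_r)\ge(\delta/|J_\delta|)^{1+s}(1-2\delta)^{|W_r|}\prod_{j\text{ in }W_r}p_{\theta'_j}(k_j).
\]
Since $\psi$ decreases, $-\log p_{\theta_j'}(k_j)\le\iota_j+3\delta k_j$. So \eqref{ziv} and \eqref{apriori} give $C\log C\le(h+K\delta+o(1))\ell$ on $\typ$, with $K$ independent of $\delta$. Hence $CL/\ell\le h+o(1)$ uniformly on $\typ$.

Conversely, each word is an earlier word (or the empty word) followed by one letter, and the final piece is an earlier word or empty. So at most $(\ell+1)^{s+1}\binom{n+s}{s}$ strings with sum $n$ have $C=s$. Thus at most $e^{(h-\epsilon+o(1))\ell}$ of them have $C\le(h-\epsilon)\ell/L$. By Lemma \ref{typical}, a typical string has probability at most $e^{-(h+o(1))\ell}$, and the lower bound follows.
\end{proof}

In all three parts of the theorem the error terms are deterministically $O(\ell)$. The statements in mean therefore follow from the probability bounds, and the almost sure statements follow by the Borel--Cantelli lemma.

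\section{Frozen parameters and the information in a word}\label{sec3}

From now on we also impose Assumption \ref{A2}. We first pass to a source whose parameter is constant within each word. We then show that the information in a word is, up to a uniformly integrable error, the logarithm of the number of words in its bin.

Put $\eta=L^{-2}$. For $t\le\ell$, let $\vartheta(t)$ be the least multiple of $\eta$ which is at least
\[
\eta+\min\{\theta_j:\ t\le j\le\min(t+L^2,\ell)\}.
\]
For $t>\ell$ put $\vartheta(t)=\vartheta(\ell)$.

Define random words $W_1,W_2,\dots$ under a new probability $\pr$. Suppose that $W_1,\dots,W_{r-1}$ have total length $t-1$, and let $\dic_{r-1}$ consist of these words and the empty word. Put $\vartheta_r=\vartheta(t)$, draw a fresh IID sequence $X^{(r)}$ with law $p_{\vartheta_r}$, and let $W_r$ be its shortest prefix outside $\dic_{r-1}$. Let $\mathcal F_r$ be generated by $X^{(1)},\dots,X^{(r)}$. The first $\ell$ letters of $W_1W_2\cdots$ form a string $\kk$, whose complete parsed words are $W_1,\dots,W_C$. We write
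\begin{gather*}
m_r=|W_r|,\qquad a_r=a(\vartheta_r),\qquad Y_r=-\log P_{\vartheta_r}(W_r),\qquad M=G/L .
\end{gather*}

Let $\tilde\theta_j$ be the parameter used at position $j$, and $\tilde\iota_j=-\log p_{\tilde\theta_j}(k_j)$. Then $\pr(\kk)=\exp(-\sum_{j\le\ell}\tilde\iota_j)$. Call $j$ \emph{exceptional} if $j>\ell-L^2$, or if the $\theta_i$ with $|i-j|\le L^2$ oscillate by more than $\eta$. There are $O(L^2+L^4V_\ell)=O(\ell/L^4)$ exceptional positions.

On $\typ$ we have $\tilde\theta_j\le\theta_j+2\eta$ for all $j$. If $j$ is not exceptional then also $\tilde\theta_j\ge\theta_j$, and so $|\tilde\iota_j-\iota_j|\le2\eta(k_j+a(\theta_j))$. At exceptional positions we use $\iota_j\le L^2$ and $\tilde\iota_j\le\iota_j+2\eta k_j+K\log L$. For bosons the last bound holds because $\tilde\theta_j\ge\eta$. Therefore, on $\typ$,
\begin{equation}\label{freeze}
\sum_j|\tilde\iota_j-\iota_j|+\sum_{j\text{ exceptional}}\iota_j=O(\ell/L^2).
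\end{equation}
With Lemma \ref{typical}, this shows that on $\typ$
\begin{equation}\label{transfer}
\can(\kk)\le e^{K\ell/L^2}\,\pr(\kk),\qquad \sum_{r\le C}Y_r=S_\ell+O(\ell/L^2).
\end{equation}

\begin{definition}
An event $\mathcal B$ is \emph{negligible} if, for every $b$, we have $\pr(\mathcal B\cap\{\kk\in\typ\})\le e^{-b\ell/L^2}$ for all large $\ell$. A statement holds \emph{typically} if its failure is negligible. For a statement involving $o(1)$, this is required for each fixed tolerance.

A real random array $(x_r)$ is \emph{tame} if for every $\epsilon>0$ there is a constant $t$ such that typically $\sum_{r\le C}(x_r-t)_+\le\epsilon\ell/L$.
\end{definition}

By \eqref{transfer} and Lemma \ref{typical}, a negligible event determined by $\kk$ has $\can$-probability at most $e^{-cL^2}$. So it suffices to prove that (b) and (c) hold typically. Tameness is a one-sided form of uniform integrability. It is preserved by sums, by positive multiples, and by passing to a smaller array.

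\begin{lemma}\label{crit}
An array is tame if either
\begin{enumerate}
\item[(i)] typically $\sum_{r\le C}e^{x_r}\le K\ell/L$, or
\item[(ii)] $x_r$ is $\mathcal F_r$-measurable and $\ep(e^{x_r}\mid\mathcal F_{r-1})\le K$ for $r\le\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $(x-t)_+\le e^{x-t}$. For (ii), we have $\ep(e^{(x_r-t)_+}\mid\mathcal F_{r-1})\le1+Ke^{-t}$. By \eqref{apriori} we need only sum over $r\le K\ell/L$. Markov's inequality bounds the probability of failure by $\exp((Ke^{-t}-\epsilon)\ell/L)$, and we take $t$ large.
\end{proof}

\begin{lemma}\label{count}
Let $Q$ be a mixture of the $P_\theta$, $\theta\in J$. At most $1/((1-q)x)$ words satisfy $Q(w)\ge x$.
\end{lemma}

\begin{proof}
Appending a letter multiplies $Q$ by at most $q$. For each $i\ge0$, the words with $xq^{-i}\le Q(w)<xq^{-i-1}$ therefore form a prefix-free set, which has at most $q^i/x$ elements.
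\end{proof}

Taking the maximum over prefixes $w$ of $W_r$, including $W_r$ itself, define
\[
Z_r=1+\frac{m_r}L+\max_w\frac{|\Sigma(w)-|w|a_r|}{(1+a_r)\sqrt L}.
\]
Since $Y_r=m_rg(\vartheta_r)+\vartheta_r(\Sigma(W_r)-m_ra_r)$, it follows from \eqref{basic} that
\begin{equation}\label{Ym}
|Y_r-m_rg(\vartheta_r)|\le K\sqrt L\,Z_r .
\end{equation}

\begin{lemma}\label{three}
The arrays $Z_r$, $\log(1+a_r)$ and $\log(L/m_r)$ are tame.
\end{lemma}

\begin{proof}
We have $\pr(m_r>m\mid\mathcal F_{r-1})\le\ell q^m$, so $m_r/L$ is tame by Lemma \ref{crit}(ii). Let $x_r^\pm$ be the supremum over all prefixes $w$ of $X^{(r)}$ of
\[
\pm\frac{\Sigma(w)-|w|a_r}{(1+a_r)\sqrt L}-\frac{2|w|}L .
\]
By \eqref{mgf} and the maximal inequality for positive supermartingales, $\pr(x_r^\pm>s\mid\mathcal F_{r-1})\le e^{-s}$. Thus $x_r^\pm/2$ is tame, and so is $Z_r\le1+3m_r/L+x_r^++x_r^-$.

There are $O(L^2)$ possible values of $\vartheta_r$. By Lemma \ref{count}, only $O(L^2\sqrt\ell)$ indices have $Y_r\le L/2$. For any other index, \eqref{Ym} shows that $m_rg(\vartheta_r)\ge L/4$ or $Z_r\ge c\sqrt L$. In both cases $L/m_r\le K(1+a_r)^{1/2}Z_r^2$. Since $\log(L/m_r)\le\log L$ always, the array
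\begin{equation}\label{half}
\log(L/m_r)-\tfrac12\log(1+a_r)
\end{equation}
is tame.

On $\typ$ we also have $\sum_{r\le C}m_ra_r\le\sum_ja(\tilde\theta_j)=O(\ell)$, because an exceptional position contributes at most $L^2$. By Lemma \ref{crit}(i), $\log((1+a_r)m_r/L)$ is tame. Adding \eqref{half} shows that $\log(1+a_r)$ is tame. Using \eqref{half} again, so is $\log(L/m_r)$.
\end{proof}

Let $i_r$ be the index of the bin containing $\vartheta_r$, and let $C_i=\#\{r\le C:i_r=i\}$.

\begin{proposition}\label{UI}
The array $|Y_r-\log C_{i_r}|$ is tame.
\end{proposition}

\begin{proof}
\emph{Lower bound on $Y_r$.} Let $Q_i$ be the uniform average of $P_\theta$ over $\theta\in I_i\cup I_{i+1}$. For $0\le t\le1/((1+a_r)\sqrt L)$, Taylor's formula and \eqref{basic} give
\[
\log\frac{P_{\vartheta_r+t}(W_r)}{P_{\vartheta_r}(W_r)}\ge-t|\Sigma(W_r)-m_ra_r|-\tfrac12m_rt^2(1+a_r)^2\ge-Z_r .
\]
Hence $Q_{i_r}(W_r)\ge e^{-Y_r-Z_r}/(2(1+a_r))$, that is,
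\[
\log C_{i_r}-Y_r\le\log\big(C_{i_r}Q_{i_r}(W_r)\big)+Z_r+\log\big(2(1+a_r)\big).
\]
By Lemma \ref{count}, the first term on the right exceeds $s$ for at most $\sum_iC_ie^{-s}/(1-q)=Ce^{-s}/(1-q)$ indices, so it is tame. The other two terms are tame by Lemma \ref{three}.

\emph{Upper bound on $Y_r$.} Let $u_r\in\dic_{r-1}$ be $W_r$ without its last letter. Given $\mathcal F_{r-1}$, the word actually observed has probability $e^{-Y_r}=\chi_r\tau_r$. Here $\chi_r$ is the conditional probability of $u_r$, and $\tau_r$ is that of the last letter given also $u_r$.

For a non-empty word $u$, let $\hat\theta(u)$ be the point of $J$ at which $a$ is nearest to $\Sigma(u)/|u|$. For the empty word choose any point of $J$. Let $\hat\imath(u)$ be the index of the bin containing $\hat\theta(u)$, and put
\[
\lambda_i(u)=\frac1{4\big(1+(i-\hat\imath(u))^2\big)},\qquad \Lambda_{i,r}=\sum_{u\in\dic_{r-1}}\lambda_i(u).
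\]
Note that $\sum_i\lambda_i(u)\le1$. We have the identity
\[
Y_r-\log C_{i_r}=\log\frac{\lambda_{i_r}(u_r)}{\Lambda_{i_r,r}\,\chi_r}+\log\frac{\Lambda_{i_r,r}}{C_{i_r}}+\log\frac1{\lambda_{i_r}(u_r)}+\log\frac1{\tau_r},
\]
and we check that each of the four terms is tame.

The first satisfies Lemma \ref{crit}(ii), because $\lambda_{i_r}(\cdot)/\Lambda_{i_r,r}$ is an $\mathcal F_{r-1}$-measurable probability on $\dic_{r-1}$. The second satisfies Lemma \ref{crit}(i), because
\[
\sum_{r\le C}\Lambda_{i_r,r}/C_{i_r}\le\sum_i\Lambda_{i,C}\le C .
\]
For the third, $|a'|\ge c$ gives
\[
\sqrt L\,|\hat\theta(u_r)-\vartheta_r|\le K(1+a_r)Z_rL/m_r
\]
(trivially so if $m_r=1$), and Lemma \ref{three} applies.

For the fourth, the conditional law of the last letter is $p_{\vartheta_r}$ conditioned on the set of letters not yet appended to $u_r$. For bosons, number these letters $0,1,2,\dots$ in increasing order. Letter number $i$ has conditional probability at most $e^{-i\vartheta_r}$, so
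\[
\ep(\tau_r^{-1/2}\mid\mathcal F_{r-1},u_r)\le\sum_{i\ge0}e^{-i\vartheta_r/2}\le2(1+a_r).
\]
For fermions this expectation is at most $2$. So $\frac12\log(1/\tau_r)-\log(1+a_r)$ is tame, and hence so is $\log(1/\tau_r)$.
\end{proof}

Next we locate the words. Let $\hat\rho=C^{-1}\sum_{r\le C}\delta_{\vartheta_r}$.

\begin{lemma}\label{couple}
Typically $C=M(1+O(\log L/L))$, and there is a coupling of $\hat\rho$ and $\rho_\ell$ whose coordinates differ by more than $3\eta$ with probability $O(\log L/L)$.
\end{lemma}

\begin{proof}
Only $O(\sqrt L)$ bins are occupied. By concavity and \eqref{apriori},
\[
\sum_iC_i\log(\ell/C_i)\le C\log(K\ell\sqrt L/C)=O(\ell\log L/L).
\]
Proposition \ref{UI} now gives $\sum_{r\le C}|Y_r-L|=O(\ell\log L/L)$ typically. With \eqref{transfer}, this proves the first claim. It also shows that $G\hat\rho$ is within $O(\ell\log L/L)$ of $\sum_{r\le C}Y_r\delta_{\vartheta_r}$ in total variation. By \eqref{freeze}, the latter measure is within $O(\ell/L^2)$ of $\sum'\iota_j\delta_{\tilde\theta_j}$, where $\sum'$ runs over non-exceptional positions.

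Let $\theta_j^\circ$ be $\theta_j$ rounded down to $\eta\Z$. By (T1) and \eqref{freeze}, the measure $\sum_jg(\theta_j)\delta_{\theta_j^\circ}$ is within $O(L^2\ell^{2/3}+\ell/L^2)$ of $\sum'\iota_j\delta_{\theta_j^\circ}$. For non-exceptional $j$, the point $\tilde\theta_j$ is within $3\eta$ of every point of $[\theta_j^\circ,\theta_j^\circ+\eta)$. Pairing the terms of the two primed sums therefore gives the coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
By \eqref{transfer}, Proposition \ref{UI} and Lemma \ref{couple}, typically
\[
\frac{S_\ell}C=\log C+\sum_i\frac{C_i}C\log\frac{C_i}C+O(1),\qquad \log C=L-\log L+O(1).
\]
Under the coupling, the difference of the two bin indices takes $O(\sqrt L)$ values, and lies in $\{-1,0,1\}$ with probability $1-O(\log L/L)$. Its entropy is therefore $O(1)$. This bounds the difference between the entropy of $(C_i/C)$ and $H_\ell$.
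\end{proof}

\section{Mixtures and the density of states}\label{sec4}

All three assumptions hold in the rest of the paper. The measure $\rho$ has density $f=gD/h$. There is an open set $\Omega$ in the interior of $J$, with $\rho(\Omega)=1$, on which $D$ is continuous and positive. Define
\[
Q(w)=\int P_\theta(w)f(\theta)\,d\theta,\qquad A(w)=-\log\big(MQ(w)\big),\qquad B_\theta(w)=\log\frac{\sqrt L\,Q(w)}{P_\theta(w)} .
\]
With $A_r=A(W_r)$ and $B_r=B_{\vartheta_r}(W_r)$, we have
\begin{equation}\label{split}
R_r:=Y_r-\log(M/\sqrt L)=A_r+B_r .
\end{equation}
In this section we show that $|R_r|$ is tame and find the limiting distribution of the $B_r$.

\begin{lemma}\label{Rtame}
The array $|R_r|$ is tame.
\end{lemma}

\begin{proof}
By Proposition \ref{UI} it is enough to treat $|\log y_r|$, where $y_r=C_{i_r}\sqrt L/M$. As $O(\sqrt L)$ bins are occupied, $\sum_{r\le C}1/y_r=O(M)$. By Lemma \ref{crit}(i), it remains to show that typically $\sum_{r\le C}y_r^{\epsilon_0}=O(M)$.

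Let $s_i$ be the proportion of the $\theta_j$ lying in $I_i$, and $\bar g_i$ the average of $g$ over them. By Jensen's inequality, Assumption \ref{A3} and \eqref{eg} give respectively
\[
\sum_is_i(s_i\sqrt L)^{2\epsilon_0}=O(1),\qquad\sum_is_i\bar g_i^{\,2+2\epsilon_0}=O(1).
\]
Since $\rho_\ell(I_i)=\ell s_i\bar g_i/G$, the Cauchy--Schwarz inequality yields
\[
\sum_i\rho_\ell(I_i)\big(\rho_\ell(I_i)\sqrt L\big)^{\epsilon_0}=O(1).
\]
By Lemma \ref{couple}, typically $C_i/C\le\rho_\ell(I_{i-1}\cup I_i\cup I_{i+1})+O(\log L/L)$ for all $i$. So the last display holds with $C_i/C$ in place of $\rho_\ell(I_i)$, as required.
\end{proof}

Given a compact set $U\subset\Omega$ and a constant $K_0>1$, call a word $w$ \emph{regular} if $\hat\theta(w)\in U$ and $L/K_0\le|w|\le K_0L$. The next two lemmas are Laplace's method for a Bayes mixture, as used by Clarke and Barron \cite{CB}.

\begin{lemma}\label{laplace}
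Uniformly over regular words $w$, with $\hat\theta=\hat\theta(w)$:
\begin{enumerate}
\item[(i)] $Q(w)=(1+o(1))f(\hat\theta)\sqrt{2\pi/(|w|v(\hat\theta))}\,P_{\hat\theta}(w)$;
\item[(ii)] $P_\theta(w)\le e^{-cL^{1/5}}Q(w)$ if $\theta\in J$ and $|\theta-\hat\theta|>L^{-2/5}$;
\item[(iii)] $P_{\theta'}(w)=(1+o(1))P_\theta(w)$ if $|\theta-\hat\theta|\le L^{-2/5}$ and $|\theta'-\theta|\le L^{-2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\hat\theta$ is interior to $J$, we have $a(\hat\theta)=\Sigma(w)/|w|$. So for some $\theta^*$ between $\theta$ and $\hat\theta$,
\begin{equation}\label{taylor}
P_\theta(w)=P_{\hat\theta}(w)\exp\big(-\tfrac12|w|v(\theta^*)(\theta-\hat\theta)^2\big).
\end{equation}
If $|\theta-\hat\theta|>L^{-2/5}$, the exponential is at most $e^{-cL^{1/5}}$. Otherwise $v(\theta^*)/v(\hat\theta)$ and $f(\theta)/f(\hat\theta)$ tend to $1$ uniformly. Integration gives (i), and (ii) follows. In the range of (iii), the derivative of $\log P_\theta(w)$ is $|w|(a(\theta)-a(\hat\theta))=O(L^{3/5})=o(L^{2/3})$.
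\end{proof}

Put $m_0(\theta)=\lfloor L/g(\theta)\rfloor$ and $b(\theta)=\log f(\theta)+\frac12\log(2\pi g(\theta)/v(\theta))$. We write $X_i^m$ for the word $X_i\cdots X_m$.

\begin{lemma}\label{oneword}
Let $X_1,X_2,\dots$ be IID with law $p_\theta$, and let $\zeta=(\Sigma(X_1^{m_0})-m_0a)/\sqrt{m_0v}$. Uniformly for $\theta$ in compact subsets of $\Omega$, the variable $\zeta$ is asymptotically standard normal, and
\[
\max_{|m-m_0|\le L^{2/3}}\Big(|\hat\theta(X_1^m)-\theta|+\big|B_\theta(X_1^m)-b(\theta)-\zeta^2/2\big|\Big)\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
The first claim follows from the Berry--Esseen theorem. By Kolmogorov's maximal inequality, $\Sigma(X_1^m)-ma=\zeta\sqrt{m_0v}+O_P(L^{1/3})$ uniformly in the stated range of $m$. Hence $\hat\theta(X_1^m)-\theta=-(\zeta+o_P(1))/\sqrt{m_0v}$. With probability tending to one all these words are regular, for a slightly larger compact set and suitable $K_0$. Now combine Lemma \ref{laplace}(i) with \eqref{taylor}.
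\end{proof}

Say that an array $(x_r)$ \emph{has limit law} $\Gamma$ if, for every bounded Lipschitz $F$, typically $C^{-1}\sum_{r\le C}F(x_r)=\int F\,d\Gamma+o(1)$. By approximation from above and below, the same then holds for bounded $F$ which are continuous $\Gamma$-almost everywhere. By Lemma \ref{couple}, the array $(\vartheta_r)$ has limit law $\rho$.

\begin{proposition}\label{Blaw}
The array $(B_r)$ has as its limit law that of $b(\theta)+\mathcal N^2/2$, where $\theta\sim\rho$ and $\mathcal N$ is an independent standard normal variable. Also, for each $\epsilon>0$ one can choose $U$ and $K_0$ so that typically at most $\epsilon C$ of the words $W_1,\dots,W_C$ fail to be regular.
\end{proposition}

\begin{proof}
Choose a compact $U'\subset\Omega$ whose interior has $\rho$-measure greater than $1-\epsilon/2$. By Lemmas \ref{three} and \ref{Rtame}, there is $t$ such that typically all but $\epsilon C$ indices satisfy $\vartheta_r\in U'$ and $Z_r+|R_r|\le t$. For these indices $Y_r=L+O(\log L)$, so $m_r=m_0(\vartheta_r)+O(\sqrt L)$ by \eqref{Ym}. The bound on $Z_r$ then gives $\hat\theta(W_r)=\vartheta_r+O(L^{-1/2})$. This proves the second claim.

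Consider any uniformly bounded functions of $(\vartheta_r,X^{(r)})$. By Azuma's inequality and a union bound over the values $C\le K\ell/L$, their average over $r\le C$ typically differs by $o(1)$ from the average of their conditional expectations given $\mathcal F_{r-1}$. We use this twice, in each case multiplying the function by $\one\{\vartheta_r\in U'\}$.

First take the indicator that the maximum in Lemma \ref{oneword}, computed from $X^{(r)}$, exceeds $\epsilon$. This shows that typically $|B_r-b(\vartheta_r)-\zeta_r^2/2|\le\epsilon$ for all but $2\epsilon C$ indices, where $\zeta_r$ is the value of $\zeta$ for $X^{(r)}$. Then take $F(b(\vartheta_r)+\zeta_r^2/2)$, with $F$ bounded and Lipschitz. Its conditional expectation is $\bar F(\vartheta_r)+o(1)$, where $\bar F(\theta)=\ep F(b(\theta)+\mathcal N^2/2)$. The function $\bar F$ is bounded and continuous on $\Omega$, and $(\vartheta_r)$ has limit law $\rho$. As $\epsilon$ is arbitrary, the first claim follows.
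\end{proof}

\section{Exponential clocks and the constant term}\label{sec5}

It remains to find the limit law of $(A_r)$. We shall bound it from above by a measure of total mass one, which is enough to identify it.

Let $E_0,E_1,\dots$ be standard exponential variables and let $X_1,X_2,\dots$ have law $p_\theta$, all independent. Define
\[
\xi_\theta=\sum_{i\ge0}E_i\prod_{j=1}^ip_\theta(X_j),\qquad \Gamma_\theta(dx)=\frac{e^x}{g(\theta)}\,\pr(\xi_\theta\le e^{-x})\,dx,
\]
and $\Gamma=\int\Gamma_\theta\,\rho(d\theta)$. The variable $\xi_\theta$ is an exponential functional of a compound Poisson process, and \eqref{mellin} below is the moment recursion of Carmona, Petit and Yor \cite{CPY}.

\begin{lemma}\label{perp}
$\Gamma_\theta$ is a probability measure with mean $\kappa_0(\theta)$. For $\theta\in J$, $\int|x|\,\Gamma_\theta(dx)\le K(1+g(\theta))$.
\end{lemma}

\begin{proof}
Let $\Psi(s)=\ep\xi_\theta^s$. This is finite for $s>-2$, since
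\[
(E_0E_1p_\theta(X_1))^{1/2}\le\xi_\theta\le\sum_iq^iE_i .
\]
Write $\xi_\theta=E_0+p_\theta(X_1)\xi'$, where $\xi'$ is a copy of $\xi_\theta$ independent of $(E_0,X_1)$. Integration by parts gives $\ep(E_0+y)^s=y^s+s\,\ep(E_0+y)^{s-1}$ for $y>0$. Hence, with $\varphi(s)=1-\sum_kp_\theta(k)^{1+s}$,
\begin{equation}\label{mellin}
\varphi(s)\Psi(s)=s\Psi(s-1)\qquad(s>-1).
\end{equation}
Near zero, $\varphi(s)=gs-(g^2+\theta^2v)s^2/2+O(s^3)$. So $\Psi(-1)=g$. Put $\lambda=\Psi'/\Psi$. By Fubini's theorem, $\Gamma_\theta$ has mass $\Psi(-1)/g=1$ and mean
\[
-g^{-1}\,\ep\big[(1+\log\xi_\theta)/\xi_\theta\big]=-1-\lambda(-1).
\]

By \eqref{mellin}, $\lambda(s)-\lambda(s-1)=1/s-\varphi'(s)/\varphi(s)$. Letting $s\to0$ gives $\lambda(0)-\lambda(-1)=(g^2+\theta^2v)/(2g)$. Since $\log\Psi$ is convex, $\lambda(j)$ lies between $\log(j/\varphi(j))$ and $\log((j+1)/\varphi(j+1))$, so $\lambda(j)=\log j+o(1)$. Summing over $s=1,\dots,j$ and letting $j\to\infty$, we obtain $\lambda(0)=-\gamma+\sum_{j\ge1}\varphi'(j)/\varphi(j)$. The mean is therefore \eqref{k0}.

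Finally, $\int_{x<0}|x|\,\Gamma_\theta(dx)\le1/g$. The series in \eqref{k0} is negative, so $\kappa_0\le K(1+g)$ by \eqref{basic}. These two bounds give the last claim.
\end{proof}

The next proof uses exponential clocks, as Aldous and Shields \cite{AS} did for a fair coin, and renewal theory, whose use for digital trees is surveyed by Janson \cite{Jan}. The treatment of the slowly changing term $B_\theta$ in Step 4 follows the idea of Lai and Siegmund \cite{LaS}.

\begin{proposition}\label{Alaw}
The array $(A_r)$ has limit law $\Gamma$.
\end{proposition}

\begin{proof}
The claim concerns only the law of the words, so we may construct them as follows. Give each non-empty word $w$ an independent standard exponential clock $E_w$. At stage $r$, call $w$ \emph{active} if $w\notin\dic_{r-1}$ but $w$ without its last letter is in $\dic_{r-1}$. The clock of each active word runs down at speed $P_{\vartheta_r}(w)$, and these speeds sum to one. The first clock to reach zero determines $W_r$. Let $\Delta_r$ be the duration of this stage. By the lack of memory property, the words have their law under $\pr$, and the $\Delta_r$ are IID standard exponential variables, independent of the words.

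Fix $U$, $K_0$, $\epsilon>0$ and an integer $T\ge1$.

\emph{Step 1: time spent at each parameter.} Consider the cells $I$ of the grid $L^{-2/3}\Z$ which lie in a fixed compact neighbourhood of $U$ in $\Omega$. There $D$ and $g$ are uniformly continuous and bounded away from zero. Since $\mu_\ell\to\mu$, Assumption \ref{A3} gives $\rho_\ell(I)=(1+o(1))\rho(I)$ uniformly. This remains true if the endpoints of $I$ on the left are moved by $3\eta$. As $\log L/L=o(L^{-2/3})$, Lemma \ref{couple} shows that typically every such cell contains $(1+o(1))M\rho(I)\ge c\ell L^{-5/3}$ of the points $\vartheta_1,\dots,\vartheta_C$. Now apply Chernoff's bound to the $\Delta_r$, given the words. A failure probability of $e^{-c\ell L^{-5/3}}$ is negligible, so typically
\begin{equation}\label{time}
\sum_{r\le C:\,\vartheta_r\in I}\Delta_r\le(1+\epsilon/2)M\rho(I)\ \text{ for all these cells},\qquad\sum_{r\le C}\Delta_r\le2M .
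\end{equation}

\emph{Step 2: a necessary condition for being a parsed word.} For $w=x_1\cdots x_m$ with $m>T$, let $w^{(i)}=x_1\cdots x_{m-i}$, and put
\[
\Pi_i(w)=\prod_{j=m-i+1}^mp_{\hat\theta(w)}(x_j)\one\{x_j\le T\},\qquad \xi_T(w)=\sum_{i=0}^T\Pi_i(w)E_{w^{(i)}} .
\]
Suppose that $w\in\dic_C$ is regular. Every clock in $\xi_T(w)$ has run out by the end of stage $C$, and at most one of them runs at any stage. Hence
\[
\xi_T(w)\le\sum_{r\le C}\Delta_r\max_{i\le T}\Pi_i(w)P_{\vartheta_r}(w^{(i)}).
\]
If $|\vartheta_r-\hat\theta(w)|\le L^{-2/5}$, the maximum is at most $(1+o(1))P_{\vartheta_r}(w)$. By \eqref{time} and Lemma \ref{laplace}(iii), these stages contribute at most $(1+\epsilon/2+o(1))MQ(w)$. For any stage the maximum is at most $KL^{2T}P_{\vartheta_r}(w)$, since $p_{\vartheta_r}(x)\ge c\eta$ for letters $x\le T$. By Lemma \ref{laplace}(ii), the remaining stages contribute $o(MQ(w))$. So typically
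\begin{equation}\label{necessary}
\xi_T(w)\le(1+\epsilon)e^{-A(w)}\qquad\text{for every regular }w\in\dic_C .
\end{equation}

\emph{Step 3: concentration.} Let $F\ge0$ be continuous with compact support. When \eqref{necessary} holds, the sum of $F(A_r)$ over the regular words $W_r$, $r\le C$, is at most
\[
\Xi=\sum_{w\text{ regular}}F(A(w))\,\one\{\xi_T(w)\le(1+\epsilon)e^{-A(w)}\}.
\]
By Lemma \ref{count}, the non-random set of words with $F(A(w))\ne0$ has $O(M)$ elements. Thus $\Xi$ depends on $O(M)$ clocks. The clock $E_u$ affects only those terms in which $w$ is $u$ followed by at most $T$ letters, each at most $T$. The number of such terms is bounded.

McDiarmid's inequality \cite{McD} states that a function of $N$ independent variables, which changes by at most $K$ when one variable is altered, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(NK^2))$. So $\Xi\le\ep\Xi+\epsilon M$, except with the negligible probability $e^{-cM}$.

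\emph{Step 4: the mean of $\Xi$.} For a word $z$ of length $T$, let
\[
\Phi(x,\theta;z)=e^xF(x)\,\pr\Big(\sum_{i=0}^T\Pi_iE_i\le(1+\epsilon)e^{-x}\Big),
\]
where the $\Pi_i$ are formed from $z$ as in Step 2, using the parameter $\theta$. This function is bounded. It is continuous in $(x,\theta)$ uniformly in $z$, since all letters above $T$ play the same role. Using $1/M=Q(w)e^{A(w)}$ and dropping the regularity condition, we get
\begin{equation}\label{mean}
\frac{\ep\Xi}M\le\int f(\theta)\,\ep_\theta\sum_{m>T}\Phi\big(A(X_1^m),\hat\theta(X_1^m);X_{m-T+1}^m\big)\,d\theta,
\end{equation}
where the $X_j$ are IID with law $p_\theta$ under $\ep_\theta$. The sequence $A(X_1^m)$ increases by at least $\log(1/q)$ at each step. So the sum has a bounded number of non-zero terms, and we may pass to the limit for each $\theta$ separately.

Fix $\theta\in\Omega$ with $\theta/\psi(\theta)$ irrational. This excludes only countably many values, as the ratio is analytic and not constant. Let $m_1=m_0-\lfloor L^{2/3}\rfloor$ and $m_2=m_0+\lfloor L^{2/3}\rfloor$. By definition,
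\[
A(X_1^m)=-\log P_\theta(X_1^m)-\log(M/\sqrt L)-B_\theta(X_1^m),
\]
and $\log(M/\sqrt L)=L+O(\log L)$. By the central limit theorem and Lemma \ref{oneword}, $A(X_1^{m_1+T})\to-\infty$ and $A(X_1^{m_2})\to+\infty$ in probability. The same lemma shows that, with $y=A(X_1^{m_1})$ and uniformly for $m_1\le m\le m_2$,
\[
A(X_1^m)=y-\log P_\theta(X_{m_1+1}^m)+o_P(1),\qquad\hat\theta(X_1^m)=\theta+o_P(1).
\]
Up to a bounded error which tends to zero in probability, the sum in \eqref{mean} therefore equals
\[
\sum_{m\ge m_1+T}\Phi\big(y-\log P_\theta(X_{m_1+1}^m),\theta;X_{m-T+1}^m\big).
\]

Let $\mathcal U$ be the renewal measure of the random walk with steps $-\log p_\theta(X_j)=\psi+\theta X_j$. Given $X_1^{m_1}$, the last sum has expectation
\[
\sum_zP_\theta(z)\int\Phi\big(y+t-\log P_\theta(z),\theta;z\big)\,\mathcal U(dt).
\]
The steps are positive and non-arithmetic, with mean $g$. For such steps, the key renewal theorem \cite[Chapter XI]{Fel} gives $\int\phi(y+t)\,\mathcal U(dt)\to g^{-1}\int\phi$ as $y\to-\infty$, for every continuous $\phi$ with compact support. By bounded convergence,
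\[
\limsup_{\ell\to\infty}\frac{\ep\Xi}M\le\int\frac{f(\theta)}{g(\theta)}\int e^xF(x)\,\pr\big(\xi_{\theta,T}\le(1+\epsilon)e^{-x}\big)\,dx\,d\theta,
\]
where $\xi_{\theta,T}=\sum_{i\le T}E_i\prod_{j\le i}p_\theta(X_j)\one\{X_j\le T\}$.

\emph{Step 5: conclusion.} As $T\to\infty$, $\xi_{\theta,T}$ increases to $\xi_\theta$. So the last bound, which does not involve $U$ or $K_0$, decreases to $\int F\,d\Gamma$ as $T\to\infty$ and $\epsilon\to0$. By Proposition \ref{Blaw}, the proportion of words which are not regular can be made arbitrarily small. Hence, for every continuous $F\ge0$ with compact support, typically
\begin{equation}\label{upper}
\frac1C\sum_{r\le C}F(A_r)\le\int F\,d\Gamma+o(1).
\end{equation}

Since $A_r=R_r-B_r$, Lemma \ref{Rtame} and Proposition \ref{Blaw} show that for each $\epsilon>0$ some bounded interval typically contains all but $\epsilon C$ of the $A_r$. Suppose that $0\le F\le1$. Choose a continuous $F_1$ with compact support and values in $[0,1]$, equal to $1$ on this interval and on the support of $F$. Applying \eqref{upper} to $F_1-F$, typically
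\[
\frac1C\sum_{r\le C}F(A_r)\ge1-\epsilon-\int(F_1-F)\,d\Gamma-o(1)\ge\int F\,d\Gamma-\epsilon-o(1),
\]
because $\Gamma$ has mass one. So equality holds in \eqref{upper}. As $\Gamma$ is a probability measure, it extends to all bounded continuous $F$.
\end{proof}

We can now put the two limit laws together.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Both laws have finite first moments. For $\Gamma$ this follows from Lemma \ref{perp} and $\int e^g\,d\sigma<\infty$. For the other, $|b|\le|\log f|+K(1+g)$. The function $f$ has bounded support, and $\int f^{1+\epsilon_0}<\infty$ by the Cauchy--Schwarz inequality, so $\int f|\log f|<\infty$. These bounds also show that \eqref{kappa} converges absolutely.

Let $[x]_t$ denote $x$ clipped to $[-t,t]$. Let $\delta(t)$ be the sum of the masses which the two limit laws give to $\{|x|\ge t\}$, so that $t\delta(t)\to0$ as $t\to\infty$. By \eqref{split}, the difference $R_r-[A_r]_t-[B_r]_t$ vanishes unless $|A_r|>t$ or $|B_r|>t$. Typically this happens for a proportion at most $\delta(t)+o(1)$ of the indices, and then the difference is at most $|R_r|+2t$ in absolute value. Since $|R_r|$ is tame, the average difference is typically as small as we wish once $t$ is large. Propositions \ref{Blaw} and \ref{Alaw} and Lemma \ref{perp} now show that typically
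\[
\frac1C\sum_{r\le C}R_r=\int f\,\big(\kappa_0+b+\tfrac12\big)\,d\theta+o(1).
\]

By \eqref{transfer} and \eqref{split}, typically $S_\ell/C=\log(M/\sqrt L)+C^{-1}\sum_{r\le C}R_r+O(1/L)$. Also
\[
\log(M/\sqrt L)=L-\tfrac32\log L+\log h+o(1).
\]
Finally, since $f=gD/h$,
\[
\log h+b+\tfrac12=\log D+\tfrac12\log(2\pi e\,g^3/v).
\]
The constant term is therefore $\kappa$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} D. Aldous and P. Shields. A diffusion limit for a class of randomly-growing binary trees. \emph{Probab. Theory Related Fields} 79:509--542, 1988.

\bibitem{CPY} P. Carmona, F. Petit and M. Yor. On the distribution and asymptotic results for exponential functionals of L\'evy processes. In \emph{Exponential Functionals and Principal Values Related to Brownian Motion}. Bibl. Rev. Mat. Iberoamericana, 1997.

\bibitem{CB} B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory} 36:453--471, 1990.

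\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II, second edition. Wiley, 1971.

\bibitem{Hog} S. G. Hoggar. Chromatic polynomials and logarithmic concavity. \emph{J. Combin. Theory Ser. B} 16:248--254, 1974.

\bibitem{JaS} P. Jacquet and W. Szpankowski. Asymptotic behavior of the Lempel--Ziv parsing scheme and digital search trees. \emph{Theoret. Comput. Sci.} 144:161--197, 1995.

\bibitem{JaS2} P. Jacquet and W. Szpankowski. Analysis of Lempel--Ziv'78 for Markov sources. In \emph{AofA 2020}, LIPIcs 159, 15:1--15:19, 2020.

\bibitem{Jan} S. Janson. Renewal theory in the analysis of tries and strings. \emph{Theoret. Comput. Sci.} 416:33--54, 2012.

\bibitem{JS1} O. Johnson and Y. Suhov. The von Neumann entropy and information rate for ideal quantum Gibbs ensembles. arXiv:math-ph/0109023, 2001.

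\bibitem{JS2} O. Johnson and Y. Suhov. The von Neumann entropy and information rate for integrable quantum Gibbs ensembles, 2. arXiv:math-ph/0305016, 2003.

\bibitem{LaS} T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. \emph{Ann. Statist.} 5:946--954, 1977.

\bibitem{LS} G. Louchard and W. Szpankowski. On the average redundancy rate of the Lempel--Ziv code. \emph{IEEE Trans. Inform. Theory} 43:2--8, 1997.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press, 1989.

\bibitem{Sav} S. A. Savari. Redundancy of the Lempel--Ziv incremental parsing rule. \emph{IEEE Trans. Inform. Theory} 43:9--21, 1997.

\bibitem{VKV} K. Visweswariah, S. R. Kulkarni and S. Verd\'u. Universal coding of nonstationary sources. \emph{IEEE Trans. Inform. Theory} 46:1633--1637, 2000.

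\bibitem{ZL} J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inform. Theory} 24:530--536, 1978.

\end{thebibliography}

\end{document}
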